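# A Minimax Analysis of Misspecified Autoencoders and Principal Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder with an optimal encoder fits a principal manifold: it seeks a decoder whose image is close to the data in mean square. The optimal statistical rate for this problem has not been known for latent dimension $\ell\ge2$ when the data need not lie on the image of any decoder. We determine it, up to logarithmic factors, for Lipschitz and Hölder decoders in high dimension. For Lipschitz decoders, the minimax excess risk from $n$ samples is $n^{-1/\ell}$ once the ambient dimension $d$ exceeds $n^{1/\ell}$. If the learner may exceed the benchmark's Lipschitz constant by any fixed factor, however close to one, the rate is $\min\{dn^{-2/\ell},n^{-1/\ell}\}$ for every $d$ above a constant. Thus, in fixed dimension, misspecification does not change the exponent. For data of intrinsic dimension $s\ge\ell$, the second term improves to $n^{-1/\ell-1/\bar s}$, where $\bar s=\min\{2s+\ell,\ell(s-\ell+1)\}$. This is optimal whenever $s\ge\min\{2\ell-2,\frac{1+\sqrt5}{2}\ell\}$. Empirical risk minimization attains all of these rates.

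## 1 Introduction

Representing high-dimensional observations by a few coordinates is a basic task of unsupervised learning. Principal curves and surfaces (Hastie and Stuetzle, 1989) do this by passing a parametrized set through the data. Autoencoders do the same, with a decoder as the parametrization and an encoder as the projection onto its image. Some constraint on the decoder is necessary, since an unconstrained decoder can fill space. The statistical question is how well a decoder fitted to $n$ samples competes with the best decoder satisfying the constraint.

Kégl et al. (2000) posed this question for curves and proved an excess risk of order $n^{-1/3}$. Smola et al. (2001) extended the analysis to principal manifolds. For Lipschitz decoders on an $\ell$-dimensional cube, their covering argument gives $n^{-1/(\ell+2)}$, with a constant that grows with the ambient dimension. Narayanan and Mitter (2010) and Fefferman et al. (2016) obtained dimension-free bounds for manifolds of bounded volume and reach. For Wasserstein autoencoders, Chakraborty and Bartlett (2024) obtained rates governed by the intrinsic dimension, assuming that a smooth encoder and decoder reconstruct the data exactly.

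However, a bottleneck is often narrower than the data, so exact reconstruction is impossible, and the image of a decoder need not have positive reach. To our knowledge, the optimal rate in this setting has remained open, as has its dependence on the ambient and intrinsic dimensions. Our contributions are as follows. Here $t=\ell/\alpha$, where $\alpha\le1$ is the Hölder exponent of the decoder, and all rates are up to logarithmic factors.

- We show that the dimension-free minimax excess risk is $n^{-1/t}$. The lower bound persists if the learner may enlarge the Hölder constant by any fixed factor.
- We show that any such enlargement changes the problem in moderate dimension. The minimax rate becomes $\min\{dn^{-2/t},n^{-1/t}\}$, without any margin or realizability assumption.
- For data of intrinsic dimension $s$, we prove a faster dimension-free rate. We show that it is optimal outside a window of values of $s$ between $t$ and $1.62\,t$. For Lipschitz surfaces this window is empty.
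- Our main tool is a population-level inequality. It says that a decoder with positive risk can always be improved by a definite amount using slightly more Hölder budget.

## 2 A Proof of Concept

Two informal calculations with Lipschitz decoders show the competing effects. Neither is used in the proofs.

Suppose first that the data are uniform on $M$ orthonormal vectors $e_i$. The zero decoder has risk $1$. Another decoder can send the points of a latent grid to the points $cM^{-1/\ell}e_i$, which gives risk at most $(1-cM^{-1/\ell})^2$. Because the data are far away, the improvement is linear in the length of these spikes. If the directions are unknown and $M\gg n$, the learner cannot place most of the spikes. This suggests the rate $n^{-1/\ell}$.

Now suppose that the data lie in $\mathbb R^d$ at distance $\rho$ from the image of a decoder. Adjoin a copy of the image, shifted by a small multiple of $\rho/\sqrt d$ in a random direction. This lowers the risk by about $\rho^2/d$ and needs no data. The loss from missing spikes is about $\rho n^{-1/\ell}$, and it exceeds this gain only when $\rho\lesssim dn^{-1/\ell}$. This suggests the rate $dn^{-2/\ell}$.

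## 3 Background

### 3.1 Notations and some Preliminary Concepts

Let $\|\cdot\|$ be the Euclidean norm, $\mathbb B$ the closed unit ball of $\mathbb R^d$, and $\mathcal Z=[0,1]^\ell$. Throughout,
$$\ell\ge2,\qquad \alpha\in(0,1],\qquad t=\ell/\alpha\ge2 .$$
We write $a\lesssim b$ if $a\le Cb$, and $a\precsim b$ if $a\le Cb\log^Cn$. Constants may depend on $\ell$, $\alpha$ and the fixed parameters $L,\Lambda,\kappa,s,A$ introduced below. They never depend on $n$, $d$ or the data distribution.

**Definition 1 (Hölder decoders).** For $G:\mathcal Z\to\mathbb R^d$, let
$$[G]_\alpha=\sup_{z\ne z'}\frac{\|G(z)-G(z')\|}{\|z-z'\|^\alpha},\qquad \|G\|_\alpha=\sup_z\|G(z)\|+[G]_\alpha .$$
The class of decoders with budget $L>0$ is $\mathcal G(L)=\{G:\mathcal Z\to\mathbb B:\ [G]_\alpha\le L\}$.

The range restriction is harmless. Projection onto $\mathbb B$ increases neither $[G]_\alpha$ nor the distance to any point of $\mathbb B$.

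### 3.2 Autoencoders and Principal Manifolds

Given a decoder $G$, the best encoder sends $x$ to a point $z(x)$ that minimizes $\|x-G(z)\|$. Let $D_G(x)$ be the minimum value. For a distribution $\mu$ on $\mathbb B$, define
$$R_\mu(G)=\int D_G^2\,d\mu,\qquad R^*_\mu(L)=\min_{G\in\mathcal G(L)}R_\mu(G)\le1 .$$
The minimum exists by the Arzelà–Ascoli theorem.

Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and fix $\kappa\ge1$. An empirical risk minimizer with optimization error $\Delta\ge0$ is an estimator satisfying
$$\hat G\in\mathcal G(\kappa L),\qquad R_{\mu_n}(\hat G)\le R^*_{\mu_n}(\kappa L)+\Delta. \tag{1}$$
Its excess risk is $R_\mu(\hat G)-R_\mu^*(L)$. The case $\kappa=1$ is the classical problem.

## 4 Intrinsic Dimension of Data Distribution

Let $\mathcal N(\tau;S)$ be the least number of closed balls of radius $\tau$ that cover $S$. We use a quantitative form of the Minkowski dimension, as is common in regression (Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021).

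**Definition 2.** Fix $A\ge1$. For $s<\infty$, let $\mathcal P(d,s)$ be the set of distributions $\mu$ on $\mathbb B$ with $\mathcal N(\tau;\operatorname{supp}\mu)\le A\tau^{-s}$ for all $\tau\in(0,1]$. Let $\mathcal P(d,\infty)$ be the set of all distributions on $\mathbb B$.

Partitioning $\mathcal Z$ into small cubes shows that every $G\in\mathcal G(L)$ satisfies
$$\mathcal N(\tau;G(\mathcal Z))\lesssim\tau^{-t},\qquad 0<\tau\le1 \tag{2}$$
(see Lemma 5 of Chakraborty and Bartlett, 2024). Thus $t$ bounds the dimension of the sets that a decoder can reproduce.

## 5 Theoretical Analyses

### 5.1 Assumptions and Error Decomposition

We allow the data to have larger dimension than the decoder can reproduce.

**A1.** $\mu\in\mathcal P(d,s)$ for some $s\in[t,\infty]$.

For $s=\infty$ this imposes no restriction. The minimax excess risk is
$$\mathfrak M_n(d,s,\kappa)=\inf_{\hat G}\sup_{\mu\in\mathcal P(d,s)}\big\{\mathbb ER_\mu(\hat G)-R_\mu^*(L)\big\},$$
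where the infimum is over all estimators, possibly randomized, with values in $\mathcal G(\kappa L)$.

Our error decomposition retains a negative term that records the benefit of the extra budget.

**Lemma 3 (Oracle inequality).** Let
$$Z_n=\sup_{G\in\mathcal G(\kappa L)}\Big|\sqrt{R_\mu(G)}-\sqrt{R_{\mu_n}(G)}\Big|,\qquad \Delta_{\rm gain}=R_\mu^*(L)-R_\mu^*(\kappa L).$$
Every estimator (1) satisfies
$$R_\mu(\hat G)-R_\mu^*(L)\le2\Delta+4Z_n\sqrt{R_\mu^*(L)}+5Z_n^2-\Delta_{\rm gain}.$$

### 5.2 Main Result

With the convention $1/\infty=0$, put
$$\bar s=\min\{2s+t,\ t(s-t+1)\},\qquad \Psi_n(d,s)=\min\big\{d\,n^{-2/t},\ n^{-1/t-1/\bar s}\big\}.$$

**Theorem 4.** There are constants $n_0$ and $d_*=d_*(\ell,\alpha)$ such that the following hold for $n\ge n_0$.

(a) If $\kappa>1$ and A1 holds, every estimator (1) satisfies
$$\mathbb ER_\mu(\hat G)-R_\mu^*(L)\precsim\Delta+\Psi_n(d,s).$$

(b) If $\kappa=1$, then for every $\mu$, every estimator (1) satisfies
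$$\mathbb ER_\mu(\hat G)-R_\mu^*(L)\precsim\Delta+n^{-1/t}.$$

(c) For every $\kappa\ge1$, $s\in[t,\infty]$ and $d\ge d_*$,
$$\mathfrak M_n(d,s,\kappa)\succsim\min\{\Psi_n(d,s),\ n^{-2/s}\}.$$

We record the cases in which these bounds agree up to logarithmic factors.

**Remark 5 (Arbitrary distributions).** Take $s=\infty$ and $d\ge d_*$. For every $\kappa>1$, the minimax rate is
$$\min\{d\,n^{-2\alpha/\ell},\ n^{-\alpha/\ell}\}.$$
For $\kappa=1$ and $d\ge n^{\alpha/\ell}$, it is $n^{-\alpha/\ell}$.

**Remark 6 (The cost of misspecification).** The proof of (c) gives a lower bound of order $n^{-2/t}$ even when $R^*_\mu(L)=0$. Hence, for fixed $d\ge d_*$ and $\kappa>1$, arbitrary data have the same minimax exponent as perfectly reconstructible data. In high dimension, misspecification halves the exponent.

**Remark 7 (Intrinsically low-dimensional data).** Direct calculation gives
$$\frac1t+\frac1{2s+t}\ge\frac2s\iff s^2\ge st+t^2,$$
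$$\frac1t+\frac1{t(s-t+1)}\ge\frac2s\iff(s-t)(s-2t+2)\ge0 .$$
Therefore, for $\kappa>1$ and every $d\ge d_*$, the minimax rate is $\Psi_n(d,s)$ if $s=t$ or
$$s\ge s_*:=\min\Big\{2t-2,\ \tfrac{1+\sqrt5}{2}\,t\Big\}.$$
For Lipschitz surfaces this covers every $s\ge2$, and the rate is $\min\{d/n,\ n^{-s/(2s-2)}\}$.

### 5.3 Related Work on Manifold Fitting

The closest results are the distribution-free bounds of Smola et al. (2001), which give $n^{-1/(2+t)}$ for our classes in fixed dimension. Routine chaining improves this to $n^{-1/t}$, up to a logarithm, with a constant that still depends on $d$. Part (b) removes that dependence. Part (c) shows that the resulting rate is optimal, and part (a) doubles its exponent in fixed dimension when $\kappa>1$.

Fefferman et al. (2016) also allow constant-factor relaxations of their geometric constraints. Their test additionally relaxes the error by a constant factor, whereas our benchmark $R_\mu^*(L)$ has coefficient one. Canas et al. (2012) study $k$-means and $k$-flats for data lying on a manifold, and Hanson and Raginsky (2022) bound the excess risk of reconstruction maps built from flows. Chakraborty and Bartlett (2024) treat the realizable case, with an objective that also matches a latent distribution. For finite latent spaces, the analogous minimax problem goes back to Bartlett et al. (1998), and sharp rates appear in *Optimal Rates for Learning $k$-Means* (2027).

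Principal curves are known to be saddle points of the unconstrained risk (Duchamp and Stuetzle, 1996), and a length constraint is active whenever the risk is positive (Delattre and Fischer, 2020). Our lower bound on $\Delta_{\rm gain}$ is a quantitative statement of this kind.

### 5.4 Proof Overview

Write $\rho^2=R^*_\mu(L)$. A dimension-free entropy bound gives $Z_n\precsim n^{-1/t}$, so the leading positive term in Lemma 3 is about $\rho n^{-1/t}$.

To bound $\Delta_{\rm gain}$, we reparametrize an optimal decoder so that it is constant on small cubes, and attach new pieces there. Three choices of pieces give three bounds.

1. A translated copy of part of the image gains $\rho^2/d$.
2. Spikes toward the data, combined with a reflection, gain $\rho^{2+2s/t}$. A spike must start at a grid point $b'$ of the image rather than at the nearest point $b$, and this can cost more than the spike gains. When it does, the reflected point $2b-b'$ improves on $b$.
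3. Passing through the heaviest $\rho^{-t}$ of the $\rho^{-s}$ cells of the data gains $\rho^{2+s-t}$.

Comparing these gains with $\rho n^{-1/t}$ gives $\Psi_n$.

For the lower bound, we attach spikes with unknown directions to a base set of local dimension $2t-2$. At this dimension, a learner cannot profit substantially by giving up accuracy on the base in exchange for longer spikes.

### 5.5 Implications of the Theoretical Results

**Sample complexity.** For $\kappa>1$ and $d\ge d_*$, the number of samples needed for expected excess risk $\varepsilon$ on arbitrary data is $\min\{(d/\varepsilon)^{t/2},\varepsilon^{-t}\}$, up to logarithmic factors.

**Adaptivity and network size.** The estimator (1) uses neither $s$ nor $A$. The bounds also involve no parameter count. They apply to a neural decoder of any size, paired with its nearest-point encoder, provided it satisfies (1).

**The role of the extra budget.** Part (a) cannot be extended to $\kappa=1$ in general.

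**Proposition 8.** If $d\ge\lfloor t\rfloor+2$, then $\mathfrak M_n(d,\infty,1)\gtrsim n^{-1/2}$.

For Lipschitz surfaces in a fixed, sufficiently large dimension, the minimax rate is therefore $n^{-1/2}$ at $\kappa=1$ and $n^{-1}$ at every $\kappa>1$, up to logarithmic factors.

## 6 Discussions and Conclusion

We determined the dimension-free minimax rate for principal manifolds with Hölder decoders. With any fixed amount of extra budget, we also determined the dependence on the ambient dimension and, for $s\ge s_*$, on the intrinsic dimension. These rates balance the estimation error against the improvement that a larger budget guarantees.

Two cases remain open. For $t<s<s_*$, our bounds can differ polynomially when $d$ grows with $n$. For $\kappa=1$ and $t>2$, we have not determined the rate in fixed dimension or under an intrinsic dimension assumption. We have also not optimized logarithmic factors or addressed the computation of (1).

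# Appendix

## A Additional Notations

Let $\lambda=\log n$ and $\delta=n^{-1/t}$, and assume $n$ is large.

Fix nested partitions of $\mathcal Z$ into $2^{j\ell}$ dyadic cubes of level $j\ge0$. A cube $Q$ has center $z_Q$ and parent $Q^+$. Given a budget $\Lambda$, put $e_j=\max\{\Lambda,4\}\,\ell^{\alpha/2}2^{-j\alpha}$. Every $G\in\mathcal G(\Lambda)$ maps a level-$j$ cube to a set of diameter at most $e_j$. Moreover,
$$e_0\ge4,\qquad e_{j-1}\le2e_j,\qquad 2^{j\ell}\lesssim e_j^{-t}.$$

## B Proof of the Main Result (Theorem 4)

### B.1 The Gain from a Larger Budget

**Proposition 9.** Suppose that $\kappa>1$, A1 holds, and $\rho_*^2=R_\mu^*(L)>0$. Then
$$\Delta_{\rm gain}\gtrsim\log^{-C}(8/\rho_*)\,\max\big\{\rho_*^2/d,\ \rho_*^{2+2s/t},\ \rho_*^{2+s-t}\big\}.$$
The last two terms are omitted if $s=\infty$.

### B.2 Bounding the Generalization Gap

**Lemma 10.** Let $x_1,\dots,x_{2n}\in\mathbb B$ and $\epsilon\in[1/n,2]$. The set $\{(D_G(x_i))_{i\le2n}:G\in\mathcal G(\Lambda)\}$ has an $\epsilon$-cover in the maximum norm whose log-cardinality is $\lesssim\lambda^4\epsilon^{-t}$.

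**Proposition 11.** Fix $\rho\in(0,2]$ and let $\mathcal F=\{\min(D_G,\rho):G\in\mathcal G(\Lambda)\}$. For every distribution $\mu$ on $\mathbb B$,
$$\mathbb E\sup_{f\in\mathcal F}\big(\|f\|_{L_2(\mu)}-\|f\|_{L_2(\mu_n)}\big)^2\lesssim\lambda^6\delta^2,$$
with a constant independent of $\rho$. Taking $\rho=2$ gives $\mathbb EZ_n^2\lesssim\lambda^6\delta^2$.

### B.3 Hard Distributions

**Proposition 12.** There are $d_*=d_*(\ell,\alpha)$ and $C_1=C_1(\ell,\alpha,s)$ with the following property. For every $\Lambda>0$, all sufficiently large $n$ and all $d\ge d_*$, there is a random distribution $\mu$ on $\mathbb B$ such that every estimator with values in $\mathcal G(\Lambda)$ satisfies
$$\mathbb E\big[R_\mu(\hat G)-R_\mu^*(6)\big]\succsim\min\{\Psi_n(d,s),n^{-2/s}\}.$$
If $s<\infty$, then $\mathcal N(\tau;\operatorname{supp}\mu)\le C_1\tau^{-s}$ for all $\tau\in(0,1]$.

### B.4 Proof of Theorem 4

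**Parts (a) and (b).** Let $\rho_*^2=R_\mu^*(L)\le1$. Lemma 3 and Proposition 11 give
$$\mathbb ER_\mu(\hat G)-R_\mu^*(L)\le2\Delta+C\lambda^6\delta^2+\big(C\lambda^3\delta\rho_*-\Delta_{\rm gain}\big).$$
Part (b) follows at once.

For (a), note that $\delta^2\le\Psi_n$ because $\bar s\ge t$. We may therefore assume that $\rho_*\ge\delta$ and that the last bracket is positive. Proposition 9 then gives
$$\rho_*/d\precsim\delta,\qquad \rho_*^{1+2s/t}\precsim\delta,\qquad \rho_*^{1+s-t}\precsim\delta,$$
where the last two apply when $s<\infty$. Hence $\rho_*\precsim\min\{d\delta,n^{-1/\bar s}\}$, and the bracket is $\precsim\Psi_n$.

**Part (c).** Scale the distributions of Proposition 12 by $c=\min\{1,L/6,C_1^{-1/s}\}$, omitting the last entry if $s=\infty$. The scaled distributions belong to $\mathcal P(d,s)$, and $c\,\mathcal G(6)\subseteq\mathcal G(L)$.

Given an estimator for the scaled problem, divide its output by $c$ and project onto $\mathbb B$. This yields an estimator for the original problem with budget $\Lambda=\kappa L/c$. The excess risk in the scaled problem is thus at least $c^2$ times the bound of Proposition 12. ∎

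## C Detailed Proofs

### C.1 Proof of Lemma 3

Let $\rho^2=R^*_\mu(\kappa L)$. Then $R_{\mu_n}(\hat G)\le(\rho+Z_n)^2+\Delta$, so
$$R_\mu(\hat G)\le(\rho+Z_n)^2+\Delta+2Z_n(\rho+Z_n+\sqrt\Delta)+Z_n^2\le\rho^2+4\rho Z_n+5Z_n^2+2\Delta.$$
Now use $\rho^2=R_\mu^*(L)-\Delta_{\rm gain}\le R_\mu^*(L)$. ∎

### C.2 Proof of Proposition 9

We first show how to attach new pieces to a decoder. For $h=1/m$ with $m\in\mathbb N$, and $a\in[0,h]^\ell$, define the grid $\mathcal Z_{h,a}=a+h\{0,\dots,m-1\}^\ell$.

**Lemma 13.** Let $\kappa>1$. There is a constant $c_0\in(0,1]$ with the following property. Let $G\in\mathcal G(L)$, and for each $z\in\mathcal Z_{h,a}$ let $\Gamma_z:\mathcal Z\to\mathbb R^d$ satisfy $\|\Gamma_z\|_\alpha\le c_0h^\alpha$. Then some $\tilde G\in\mathcal G(\kappa L)$ satisfies, for all $x\in\mathbb B$,
$$D_{\tilde G}(x)\le\operatorname{dist}\Big(x,\ G(\mathcal Z)\cup\bigcup_{z\in\mathcal Z_{h,a}}\big(G(z)+\Gamma_z(\mathcal Z)\big)\Big).$$

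*Proof.* Choose $\theta\in(0,1]$ with $(1+\theta)^\alpha\le(1+\kappa)/2$. In each coordinate, insert an interval of length $\theta h$ at each of the $m$ grid values, and rescale the result to unit length. Collapsing the inserted intervals defines a $(1+\theta)$-Lipschitz surjection $\varphi:\mathcal Z\to\mathcal Z$. For each grid point $z$, it equals $z$ on a cube $Q_z$ of side $h'=\theta h/(1+\theta)$.

Let $F$ be the complement in $\mathcal Z$ of the interiors of these cubes. Then $\varphi(F)=\mathcal Z$. Let $Q'_z$ be the cube concentric with $Q_z$ of side $h'/2$. Set $W=0$ on $F$. On $Q'_z$, let $W$ be $\Gamma_z$ composed with the rescaling of $Q_z'$ onto $\mathcal Z$.

The sets $F$ and $Q'_z$ are at mutual distances at least $h'/4$. On their union, $W$ therefore has Hölder constant at most
$$2c_0h^\alpha(4/h')^\alpha\le2c_0(8/\theta)^\alpha.$$
Choose $c_0$ so that this is at most $(\kappa-1)L/2$, and extend $W$ to $\mathcal Z$ by Lemma 17. The map $G\circ\varphi+W$ has Hölder constant at most $\kappa L$, and its image contains the required set. Project it onto $\mathbb B$. ∎

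*Proof of Proposition 9.* Let $G$ attain $R_\mu^*(L)$, and fix a measurable optimal encoder $z(\cdot)$. Points with $D_G<\rho_*/2$ contribute at most $\rho_*^2/4$ to the risk. By dyadic decomposition, there is $\rho\in[\rho_*/2,2]$ such that
$$S=\{x\in\operatorname{supp}\mu:\rho\le D_G(x)<2\rho\},\qquad p=\mu(S)$$
satisfy $p\rho^2\gtrsim\rho_*^2/\log(8/\rho_*)$. Since $s\ge t$, it suffices to prove, up to powers of $\log(4/\rho)$, that
$$\Delta_{\rm gain}\gtrsim p\rho^2\max\{1/d,\ \rho^{2s/t},\ \rho^{s-t}\}. \tag{3}$$

For a decoder $\tilde G$ given by Lemma 13, call $D_G(x)^2-D_{\tilde G}(x)^2$ the *improvement* at $x$. It is nonnegative, and its $\mu$-integral is at most $\Delta_{\rm gain}$.

Let $\beta\in(0,1]$. A grid point $z$ *serves* $x$ if $\|z-z(x)\|_\infty\le\beta h$. If $a$ is uniform on $[0,h]^\ell$, each $x$ is served with probability at least $\beta^\ell$.

Let $\chi_z$ be a coordinatewise affine map of $\mathcal Z$ onto $\{z'\in\mathcal Z:\|z'-z\|_\infty\le\beta h\}$, and put $P_z=G\circ\chi_z-G(z)$. Then $\|P_z\|_\alpha\lesssim(\beta h)^\alpha$. If $z$ serves $x$, then $G(z(x))-G(z)\in P_z(\mathcal Z)$. In the first two steps, $\beta$ is a constant so small that $\|P_z\|_\alpha\le c_0h^\alpha/2$.

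**Step 1: translation.** Take $h=1$ and $\Gamma_z=P_z+\tau u$, where $u$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\tau=c_0\rho/(4\sqrt d)\le c_0/2$. Khintchine's inequality gives $\mathbb E\langle v,u\rangle_+\ge\|v\|/(4\sqrt d)$ for every $v$. For a served $x\in S$, with $b=G(z(x))$, the expected improvement is at least
$$\mathbb E\big(2\tau\langle x-b,u\rangle-\tau^2\big)_+\ge\frac{\tau\rho}{2\sqrt d}-\tau^2\gtrsim\frac{\rho^2}{d}.$$
Averaging over $a$ and $x$ gives the first term of (3).

**Step 2: spikes and reflection.** Suppose now that $s<\infty$. Cover $\operatorname{supp}\mu$ by $K\lesssim\rho^{-s}$ balls of radius $\rho/4$, with centers $\xi_1,\dots,\xi_K$. Let $K'=CK^{1/t}\log(2K)\ge1$, where $C$ is a large constant. Let $h$ be the largest reciprocal of an integer with $h^\alpha\le\rho/(8K')$, and put $\tau=h^\alpha/K'$. Then $h^\alpha\ge\rho/(16K')$.

Let $u_{z,i}$ be a unit vector pointing from $G(z)$ to $\xi_i$. Lemma 15, applied to the zero map, gives $\Gamma_z$ with $\|\Gamma_z\|_\alpha\le c_0h^\alpha$ whose image contains $\tau u_{z,1},\dots,\tau u_{z,K}$. Apply Lemma 13 once with these maps and once with the maps $2P_z$, obtaining two decoders.

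Let $z$ serve $x\in S$. Put $b=G(z(x))$ and $b'=G(z)$, so that $\|b-b'\|\le h^\alpha\le\rho/4$. Choose $i$ with $\|x-\xi_i\|\le\rho/4$, and write $u=u_{z,i}$. Then $\|\xi_i-b'\|\ge\rho/2$, and hence $\langle x-b',u\rangle\ge\rho/4$.

At $x$, the first decoder does at least as well as the point $b'+\tau u$, and the second at least as well as $2b-b'$. By the parallelogram law,
$$\begin{aligned}\|x-b'-\tau u\|^2+\|x-(2b-b')\|^2&=2\|x-b\|^2+2\|b-b'\|^2-2\tau\langle x-b',u\rangle+\tau^2\\&\le2D_G(x)^2+3h^{2\alpha}-\frac{h^\alpha\rho}{2K'}\\&\le2D_G(x)^2-h^{2\alpha}.\end{aligned}$$
Thus the two improvements at $x$ sum to at least $h^{2\alpha}$. Averaging gives $\Delta_{\rm gain}\gtrsim p\rho^2/K'^2$, which is the second term of (3).

**Step 3: heavy cells.** Take $h=1$ and $\beta^\alpha=c/\log(4/\rho)$, where $c$ is a small constant. Let $k=\lfloor\beta^\ell\rho^{-t}\rfloor$. If $k=0$, then $\rho\gtrsim1$, and Step 2 already gives the third term of (3).

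Otherwise, choose $a$ so that the served part $S'$ of $S$ has mass at least $\beta^\ell p$. The grid is the single point $a$. Partition $S'$ into at most $K$ cells of diameter at most $\rho/2$. Keep the $k$ heaviest cells, or all of them if there are fewer. Their total mass is at least
$$\beta^\ell p\min\{1,k/K\}\gtrsim\beta^{2\ell}p\rho^{s-t}.$$

Pick a point $x_i$ in each kept cell. Each $x_i-G(a)$ lies within $2\rho$ of $P_a(\mathcal Z)$. By Lemma 15, these points lie in the image of a map $\Gamma_a$ with
$$\|\Gamma_a\|_\alpha\lesssim\log(2k)\,(\beta^\alpha+\rho k^{1/t})\lesssim c.$$
For small $c$, Lemma 13 applies. The improvement on the kept cells is at least $3\rho^2/4$, which gives the third term of (3). ∎

### C.3 Proof of Lemma 10

We describe each center relative to its nearest sample point. This device comes from terminal embeddings (Narayanan and Nelson, 2019), which Bucarelli et al. (2023) used to construct nets for clustering.

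Let $J\lesssim\lambda$ be the least integer with $e_J\le\epsilon$. Let $\Theta$ be the set of normalized nonzero differences of the points $x_i$, and put $|w|_\Theta=\max_{\theta\in\Theta}|\langle\theta,w\rangle|$, or zero if $\Theta$ is empty.

For a cube $Q$ of level $j\le J$, let $w_Q=G(z_Q)-G(z_{Q^+})$, with $w_Q=G(z_Q)$ at level zero. Then $\|w_Q\|\le2e_j$. By Lemma 18, the ball of radius $2e_j$ can be partitioned into $\exp(C\lambda^3e_j^2/\epsilon^2)$ classes of $|\cdot|_\Theta$-diameter at most $\epsilon/(J+1)$.

Associate with $G$ a record consisting of:

- the class of every $w_Q$;
- for every cube $Q$ of level $J$, a sample point $p_Q$ nearest to $G(z_Q)$, and the integer $\lfloor\|G(z_Q)-p_Q\|/\epsilon\rfloor$.

Since $t\ge2$ and $e_j>\epsilon/2$ for $j\le J$, the logarithm of the number of records is
$$\lesssim\sum_{j\le J}e_j^{-t}\lambda^3e_j^2\epsilon^{-2}+\lambda\epsilon^{-t}\lesssim\lambda^4\epsilon^{-t}.$$

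Suppose $G$ and $G'$ have the same record. Fix a cube $Q$ of level $J$ and a sample point $x$. Write $b=G(z_Q)$, $b'=G'(z_Q)$, $p=p_Q$ and $\Sigma=\|x-b\|+\|x-b'\|$. Summing increments gives $|b-b'|_\Theta\le\epsilon$. Since $p$ is nearest to both $b$ and $b'$, we have $\|p-b\|+\|p-b'\|\le\Sigma$ and $\|x-p\|\le\Sigma$. Therefore
$$\big|\|x-b\|^2-\|x-b'\|^2\big|=\big|\|p-b\|^2-\|p-b'\|^2-2\langle x-p,b-b'\rangle\big|\le3\epsilon\Sigma.$$
It follows that $|\|x-b\|-\|x-b'\||\le3\epsilon$, and so $|D_G(x)-D_{G'}(x)|\le4\epsilon$. Running the argument with $\epsilon/4$ in place of $\epsilon$ completes the proof. ∎

### C.4 Proof of Proposition 11

This is an optimistic-rate bound in the sense of Srebro et al. (2010). We give a direct proof.

Let $X_1',\dots,X_n'$ be an independent second sample. Write $\|\cdot\|_n$, $\|\cdot\|_n'$ and $\|\cdot\|_{2n}$ for the empirical $L_2$ norms on the first, second and pooled samples. Condition on both samples. With independent uniform signs $\sigma_i$, define
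$$T(g)=\frac1n\sum_{i=1}^n\sigma_i\big(g(X_i)-g(X_i')\big).$$

Let $\epsilon_j=2^{1-j}$, and let $J$ be the least integer with $\epsilon_J\le\delta$. Truncation at $\rho$ does not increase covering numbers. For $1\le j\le J$, take an $\epsilon_j$-cover from Lemma 10 and replace each element $g$ by $(g-\epsilon_j)_+$. Every $f\in\mathcal F$ then has approximants $f_j$ with $0\le f_j\le f\le f_j+2\epsilon_j$ on the pooled sample. Setting $f_0=0$, we obtain
$$|f_j^2-f_{j-1}^2|\le8\epsilon_jf,\qquad |f^2-f_J^2|\le4\epsilon_Jf.$$

Apply Hoeffding's inequality and a union bound over all pairs from consecutive covers. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies
$$|T(f^2)|\lesssim\|f\|_{2n}\Big(\epsilon_J+\sum_{j=1}^J\epsilon_j\sqrt{\lambda^4\epsilon_j^{-t}/n}\Big)\lesssim\lambda^3\delta\|f\|_{2n}.$$
The last step uses $t\ge2$ and $\delta^{1-t/2}n^{-1/2}=\delta$.

Swapping $X_i$ with $X_i'$ preserves the joint law and the pooled norm, and $\|f\|_{2n}\le\|f\|_n+\|f\|'_n$. Hence $\sup_f|\|f\|_n-\|f\|'_n|\le C\lambda^3\delta$ with probability at least $1-1/n$.

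For a fixed $f$ with $0\le f\le2$ and $\int f^2d\mu>0$,
$$\mathbb E\big(\|f\|_n'-\|f\|_{L_2(\mu)}\big)^2\le\frac{\int f^4d\mu}{n\int f^2d\mu}\le\frac4n.$$
So the difference is at most $4/\sqrt n$ in absolute value with probability at least $3/4$. This is trivial if $\int f^2d\mu=0$. Apply it, conditionally on the first sample, to a function attaining the supremum in the proposition. This gives
$$\mathbb P\Big(\sup_f\big|\|f\|_n-\|f\|_{L_2(\mu)}\big|>C\lambda^3\delta+4/\sqrt n\Big)\le\frac4{3n}.$$
The supremum is at most $2$, and $1/n\le\delta^2$. The result follows. ∎

### C.5 Proof of Proposition 12

#### C.5.1 The construction

Let $q=2t-2\ge t$ and $\gamma=\ell/q\le\alpha$. By Lemma 19 and rescaling, there is a map $\psi:\mathcal Z\to\mathbb R^{d_0}$ with $\|\psi\|\le1/2$ and
$$\|z-z'\|^\gamma\lesssim\|\psi(z)-\psi(z')\|\le\|z-z'\|^\gamma.$$
Set $d_1=\lfloor t\rfloor+1$ and $d_*=d_0+d_1$. Regard $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$, and let $E$ be its orthogonal complement.

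For positive integers $m_1,m_2$, put
$$M=(m_1m_2)^\ell,\qquad \omega=M^{-1/t},\qquad \rho=(m_2/m_1)^\alpha,\qquad r=m_1^{-\alpha}=\sqrt{\rho\omega}.$$
Then $\omega\le r\le\rho$. Our choices below will satisfy $\rho\le1/2$.

Partition $\mathcal Z$ into cubes of side $h=1/m_1$. For the center $z$ of each cube, let $y_z=h^{\alpha-\gamma}\psi(z)$, and let $U$ be the set of these $m_1^\ell$ points. For distinct centers,
$$\|y_z-y_{z'}\|\asymp r\,(\|z-z'\|/h)^\gamma,\qquad \|y_z-y_{z'}\|\le\|z-z'\|^\alpha.$$
Counting in the latent cube shows that, for every ball $B_R$ of radius $R$ and every $\tau\in(0,1]$,
$$|U\cap B_R|\lesssim1+(R/r)^q,\qquad \mathcal N(\tau;U)\lesssim1+m_1^\ell\min\{1,(r/\tau)^q\},\qquad \mathcal N(\tau;U)\lesssim\tau^{-t}. \tag{4}$$

Inside each cube, place a grid of $m_2^\ell$ *sites* with spacing $h/(2m_2)$ in the concentric cube of side $h/2$. For a site $w$ in the cube with center $z$, let $y(w)=y_z$. Give the $M$ sites independent, identically distributed labels $V_w\in E$ with $\|V_w\|\le1$. Let $\mu$ give mass $1/M$ to each point
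$$x_w=y(w)+\rho V_w.$$

The map $w\mapsto y(w)+\omega V_w$ has Hölder constant at most $6$. Indeed, for sites in the same cube, its values differ by at most $2\omega\le4\|w-w'\|^\alpha$. For sites in cubes with centers $z\ne z'$, they differ by at most $3\|z-z'\|^\alpha$, while $\|w-w'\|\ge\|z-z'\|/2$. By Lemma 17,
$$R_\mu^*(6)\le(\rho-\omega)^2\le\rho^2-\rho\omega. \tag{5}$$

Let $\nu$ be the law of $Y+\rho V$, where $Y$ is uniform on $U$ and $V$ is an independent label. We may generate the sample as follows. Draw independent uniform sites $w_1,\dots,w_n$ and independent labels $V_1',\dots,V'_n$. Give each visited site the label drawn at its first visit, and give the other sites fresh labels. This has two consequences.

- Conditionally on the visited sites, their labels and $\hat G$, the unvisited labels retain their original law.
- The points $X_i'=y(w_i)+\rho V_i'$ are independent with law $\nu$. Each visited site $w$ has $x_w=X'_i$, where $i$ is its first visit.

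#### C.5.2 The realizable bound

Take $m_2=1$ and $m_1=\lceil(2n)^{1/\ell}\rceil$, so that $\rho=r=\omega\asymp\delta$. Let the labels be uniform on the unit ball of a $d_1$-dimensional subspace of $E$. By (5), the support of $\mu$ lies in the image of a decoder in $\mathcal G(6)$. The required covering bound then follows from (2).

Let $G\in\mathcal G(\Lambda)$ and $\theta\in(0,1)$. By (2), $G(\mathcal Z)$ is covered by $\lesssim\theta^{-t}M$ balls of radius $\theta\rho$. By (4), a ball of radius $2\theta\rho$ has $\nu$-mass $\lesssim\theta^{d_1}/M$. Since $d_1>t$, a small constant $\theta$ ensures that $\nu(D_G\le\theta\rho)\le1/4$ for all such $G$.

At least half of the sites are unvisited. The expected fraction of sites with $D_{\hat G}(x_w)>\theta\rho$ is therefore at least $1/4$, and
$$\mathbb E\big[R_\mu(\hat G)-R_\mu^*(6)\big]\ge\theta^2\rho^2/4\gtrsim\delta^2. \tag{6}$$

#### C.5.3 Parameters for the misspecified bound

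Define
$$F(u)=\min\big\{1,\ du,\ u^{t/(2s+t)},\ u^{1/(s-t+1)},\ u^{2t/s-1}\big\},$$
keeping only the first two entries if $s=\infty$. The bound to be proved is $\delta F(\delta)$. All exponents lie in $[-1,1]$, so changing $u$ by a factor changes $F(u)$ by at most that factor.

Put $\omega_0=(n\lambda^8)^{-1/t}$ and $\rho_0=\lambda^{-6}F(\omega_0)$. If $\rho_0<\omega_0$, then $\delta F(\delta)\precsim\delta^2$ and (6) suffices. Otherwise, take
$$m_1=\lceil(\rho_0\omega_0)^{-1/(2\alpha)}\rceil,\qquad m_2=\lceil(\rho_0/\omega_0)^{1/(2\alpha)}\rceil.$$
Then $\omega\in[\omega_0/4,\omega_0]$ and $\rho\in[\rho_0/2,2\rho_0]$. For large $n$,
$$n\lambda^8\le M\lesssim n\lambda^8,\qquad \rho\le\lambda^{-5}F(\omega),\qquad \rho\omega\succsim\delta F(\delta). \tag{7}$$
In particular, $d\ge\lambda^5\rho/\omega\ge\lambda^5$, so $\dim E\ge d/2$.

Let $K=\lceil\lambda^5\rceil m_2^\ell\asymp\lambda^5(\rho/\omega)^{t/2}$. Take unit vectors $v_1,\dots,v_K\in E$ from Lemma 16. Each label is $v_a$, with $a$ uniform on $\{1,\dots,K\}$.

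We check the covering condition for $s<\infty$. If $2\rho\le\tau\le1$, then $\mathcal N(\tau;\operatorname{supp}\mu)\le\mathcal N(\tau/2;U)\lesssim\tau^{-s}$. If $\tau\le2\rho$, then (4) gives
$$\tau^s\mathcal N(\tau;\operatorname{supp}\mu)\lesssim K\tau^s+\lambda^5M\tau^s\min\{1,(r/\tau)^q\}.$$
The last term is largest at $\tau=r$ or $\tau=2\rho$. The right side is therefore
$$\lesssim\lambda^5\Big(\rho^{s+t/2}\omega^{-t/2}+\rho^{s/2}\omega^{s/2-t}+\rho^{s-t+1}\omega^{-1}\Big)\le3.$$
Here we used (7) and the fact that each exponent of $\rho$ is at least one. None of the constants in this check depends on $\Lambda$.

#### C.5.4 What a decoder can gain without the labels

Let $g_G=(\rho^2-D_G^2)_+=\rho^2-\min(D_G,\rho)^2$.

**Lemma 14.** For sufficiently large $n$, every $G\in\mathcal G(\Lambda)$ satisfies $\int g_G\,d\nu\le\rho\omega/4$.

*Proof.* For $x=y+\rho v_a$ with $y\in U$, and for any $b$,
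$$\rho^2-\|x-b\|^2=2\rho\langle v_a,b\rangle-\|b-y\|^2.$$
Let $b$ be a point of $G(\mathcal Z)$ nearest to $x$, and suppose that $g_G(x)>\rho\omega/8$. Then $\langle v_a,b\rangle\in[\tau,2\tau)$ for some $\tau=2^i\omega/16$ with $i\ge0$. Moreover,
$$g_G(x)\le4\rho\tau,\qquad \tau\le\|b-y\|\le R:=2\sqrt{\rho\tau}.$$
In particular $\tau\le R\le4\rho\le2$, so only $O(\lambda)$ values of $\tau$ occur.

For such a $\tau$, let $T_\tau$ be the set of pairs $(y,a)$ for which some $b\in G(\mathcal Z)$ satisfies $\langle v_a,b\rangle\ge\tau$ and $\|b-y\|\le R$. We claim that
$$|T_\tau|\lesssim\lambda^3M\omega/\tau. \tag{8}$$

Let $j_0$ and $j_1$ be the least integers with $e_{j_0}\le R$ and $e_{j_1}\le\tau/2$. Put $J=j_1-j_0+1\lesssim\lambda$, and let $\Pi$ be the orthogonal projection onto $E$. For a dyadic cube $Q$ of level $j_0$, define $u_Q=\Pi G(z_Q)$. For a cube of level $j\in(j_0,j_1]$, define $u_Q=\Pi(G(z_Q)-G(z_{Q^+}))$.

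Suppose that $b=G(z)$ witnesses $(y,a)\in T_\tau$. Consider the $J$ cubes of levels $j_0,\dots,j_1$ that contain $z$. Their vectors $u_Q$ sum to a point within $\tau/2$ of $\Pi b$. Hence one of these cubes, of level $j$ say, satisfies
$$\langle v_a,u_Q\rangle\ge\frac{\tau}{2J},\qquad \|u_Q\|\le4e_j,\qquad \|y-G(z_Q)\|\le2R. \tag{9}$$
At level $j_0$, the middle bound follows from $\Pi y=0$ and $2R<4e_{j_0}$.

Fix $Q$ and count the pairs satisfying (9). Since $R/r=2\sqrt{\tau/\omega}\ge1/2$, (4) shows that the number of possible $y$ is $\lesssim(R/r)^q\lesssim(\tau/\omega)^{t-1}$.

Let $N$ be the number of possible $a$. Summing their vectors and applying Lemma 16 gives
$$\frac{N^2\tau^2}{64J^2e_j^2}\le2N+\frac{16N^2\log(2K)}{d}.$$
By (7), $\tau^2/e_j^2\ge\tau^2/R^2\ge\omega/(64\rho)\ge\lambda^5/(64d)$. Also $J^2\log(2K)\lesssim\lambda^3$. For large $n$, the last term above is therefore at most half the left side, and $N\lesssim\lambda^2e_j^2/\tau^2$.

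There are $\lesssim e_j^{-t}$ cubes of level $j$, and $e_j>\tau/4$ for $j\le j_1$. Since $t\ge2$,
$$|T_\tau|\lesssim(\tau/\omega)^{t-1}\sum_{j=j_0}^{j_1}\lambda^2e_j^{2-t}\tau^{-2}\lesssim\lambda^3(\tau/\omega)^{t-1}\tau^{-t}=\lambda^3M\omega/\tau.$$
This proves (8).

There are $m_1^\ell K\ge\lambda^5M$ equally likely pairs $(y,a)$. Thus
$$\int g_G\,d\nu\le\frac{\rho\omega}8+\sum_\tau4\rho\tau\frac{|T_\tau|}{\lambda^5M}\le\frac{\rho\omega}8+\frac{C\rho\omega}\lambda\le\frac{\rho\omega}4.\qquad∎$$

#### C.5.5 Completion of the proof

We have $R_\mu(\hat G)\ge\rho^2-M^{-1}\sum_wg_{\hat G}(x_w)$. By Lemma 14, the unvisited sites contribute at most $\rho\omega/4$ to this average in expectation.

The visited sites contribute at most $M^{-1}\sum_{i\le n}g_{\hat G}(X_i')$. Apply Proposition 11 to $\nu$, using $|a^2-b^2|\le2\rho|a-b|$ for $a,b\in[0,\rho]$. Together with Lemma 14, it bounds their expected contribution by
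$$\frac nM\Big(\frac{\rho\omega}4+C\rho\lambda^3\delta\Big).$$
By (7), $(n/M)\delta=\omega(n/M)^{1-1/t}\le\omega\lambda^{-4}$. This contribution is therefore at most $\rho\omega/4$ for large $n$. Combining these bounds with (5) and (7),
$$\mathbb E\big[R_\mu(\hat G)-R_\mu^*(6)\big]\ge\rho\omega/2\succsim\delta F(\delta).\qquad∎$$

### C.6 Proof of Proposition 8

Let $\mu_0$ be uniform on the unit ball of a subspace $E_0$ of dimension $\lfloor t\rfloor+2$. Choose an optimal $G\in\mathcal G(L)$ with values in $E_0$, which is possible by projection. Its image is not $\{0\}$, since a short segment through the origin has smaller risk. By (2), its image contains no sphere of $E_0$ with positive radius. Hence some rotation $O$ of $E_0$ changes the image.

The function $f=D_G^2-D_{OG}^2$ satisfies $|f|\le4$, $\int f\,d\mu_0=0$ and $\int f^2d\mu_0>0$. Let $\mu_\pm=(1\pm\varepsilon f)\mu_0$, where $\varepsilon=1/(8\sqrt n)$. For every $G'\in\mathcal G(L)$,
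$$R_{\mu_+}(G')+R_{\mu_-}(G')\ge2R_{\mu_0}(G)=R_{\mu_+}(OG)+R_{\mu_-}(G)+\varepsilon\int f^2d\mu_0.$$
Thus the two excess risks of $G'$ sum to at least $\varepsilon\int f^2d\mu_0$.

The Hellinger affinity of $\mu_+$ and $\mu_-$ is at least $1-1/(4n)$, so that of their $n$-fold products is at least $3/4$. The minimum of the two product densities therefore has integral at least $1/4$. Every estimator has expected excess risk at least $\frac\varepsilon8\int f^2d\mu_0$ under one of the two distributions. ∎

## D Supporting Results for the Constructions

The first lemma orders points along a curve and then parametrizes them by a Cantor-type set. Related constructions appear in Keleti et al. (2014) and Balka and Keleti (2024).

**Lemma 15.** Let $P:\mathcal Z\to\mathbb R^d$ satisfy $\|P\|_\alpha\le B$, and let $x_1,\dots,x_k$ lie within distance $\eta$ of $P(\mathcal Z)$. Then the image of some $\Gamma:\mathcal Z\to\mathbb R^d$ contains all the $x_i$, and
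$$\|\Gamma\|_\alpha\lesssim\log(2k)\,(B+\eta k^{1/t}).$$

*Proof.* Let $H$ be the curve of Lemma 20. Choose $a_i\in[0,1]$ with $\|x_i-P(H(a_i))\|\le\eta$, and relabel so that $a_1\le\dots\le a_k$. The integers $n_i=\lfloor ka_i\rfloor+i-1$ are distinct, lie in $[0,2k)$, and satisfy $k|a_i-a_{i'}|\le|n_i-n_{i'}|$. Hence
$$\|x_i-x_{i'}\|\lesssim(B+\eta k^{1/t})\,(|n_i-n_{i'}|/k)^{1/t}.$$

Let $J$ be the least integer with $2^{\ell J}\ge2k$. Write $n_i$ in base $2^\ell$, most significant digit first, and identify its digits with vectors $b_{i1},\dots,b_{iJ}\in\{0,1\}^\ell$. Put
$$w_i=\sum_{j=1}^J2^{-j}\,\frac{J+1-j}{J}\,b_{ij}\in\mathcal Z.$$
The $j$th weight exceeds the sum of all later weights by at least $2^{-j}/J$. So if $n_i$ and $n_{i'}$ first differ at digit $j$, then $\|w_i-w_{i'}\|\ge2^{-j}/J$ and $|n_i-n_{i'}|/k\lesssim2^{-j\ell}$.

The map $w_i\mapsto x_i$ thus has Hölder constant $\lesssim J^\alpha(B+\eta k^{1/t})$. Extend it by Lemma 17 and project onto the ball of radius $B+\eta$. ∎

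**Lemma 16.** For all $K,d'\ge1$, there are unit vectors $v_1,\dots,v_K\in\mathbb R^{d'}$ such that every $I\subseteq\{1,\dots,K\}$ satisfies
$$\Big\|\sum_{a\in I}v_a\Big\|^2\le2|I|+\frac{8|I|^2\log(2K)}{d'}.$$

*Proof.* Choose the vectors independently and uniformly from $\{\pm d'^{-1/2}\}^{d'}$. A sum $S$ of $i$ independent signs satisfies $\mathbb Ee^{S^2/(4i)}\le\sqrt2$. By Markov's inequality, the bound fails for a given set of size $i$ with probability at most $(2/e)^{d'/2}(2K)^{-2i}$. The total failure probability is at most $\sum_{i\ge1}K^i(2K)^{-2i}<1$. ∎

## E Supporting Results from the Literature

**Lemma 17 (Kirszbraun's theorem for $\alpha=1$; Minty, 1970).** Let $0<\alpha\le1$. An $\alpha$-Hölder map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Hölder constant.

**Lemma 18 (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986).** Let $\Theta$ be a nonempty finite set of unit vectors. A Euclidean ball of radius $R$ can be covered by $\exp(C(R/\eta)^2\log(2|\Theta|))$ balls of radius $\eta$ in the seminorm $\max_{\theta\in\Theta}|\langle\theta,\cdot\rangle|$, where $C$ is absolute.

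**Lemma 19 (Assouad, 1983).** For $0<\gamma\le1$, there are $d_0=d_0(\ell,\gamma)$ and $\psi:[0,1]^\ell\to\mathbb R^{d_0}$ with $\|\psi(z)-\psi(z')\|\asymp\|z-z'\|^\gamma$. The constants depend only on $\ell$ and $\gamma$. For $\gamma=1$, the identity suffices.

**Lemma 20 (Peano curves; Milne, 1980).** There is a surjection $H:[0,1]\to[0,1]^\ell$ with $\|H(a)-H(a')\|\le C_\ell|a-a'|^{1/\ell}$.
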